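# Space–Time Limits for Finding Optimal Bayesian Networks with Unrestricted Parent Sets and Oracle Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price of saving memory when maximizing a decomposable score over directed acyclic graphs on $n$ nodes. Parent sets are unrestricted, and the local scores are arbitrary real numbers supplied on demand. Dynamic programming takes time and space about $2^n$, and the previous bound in polynomial space is about $8^n$. We prove two unconditional lower bounds for adaptive, randomized algorithms. They hold in a model where the memory consists of $S$ bits and $S$ local scores, and where arithmetic and comparisons on its contents are free. First, for any fixed $0<\gamma<1$, memory $2^{(1-\gamma)n}$ forces $2^{(1+\gamma^2/200)n}$ score evaluations. In this model, then, every exponential saving in space costs an exponential factor in time. Second, subexponential memory forces $3^{n-o(n)}$ evaluations. We also give a polynomial-space algorithm that runs in time $\kappa^n n^{O(1)}$, where $\kappa=5.795\ldots$. We show that this base is optimal for pure dynamic programming, that is, for fixed sequences of additions and maximizations, in subexponential space.

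**Keywords:** branching program, exact algorithm, lower bound, space–time tradeoff, structure learning

## 1. Introduction

An optimal Bayesian network on $n$ nodes can be found by dynamic programming (DP) in about $2^n$ steps (Ott and Miyano, 2003; Silander and Myllymäki, 2006). The tables are about equally large, and memory is usually the resource that runs out first. Parviainen and Koivisto (2013) showed how precedence constraints can shrink the tables at the expense of time. They closed with two questions. Can much space be saved without increasing the running time? And when parent sets are unrestricted and scores are computed on demand, can the polynomial-space bound of about $8^n$ be improved substantially?

A negative answer to the first question has to cover more than tabulation schemes. An algorithm may prune, sample, subtract scores, and let what it has seen determine what it evaluates next. The standard method for proving space–time tradeoffs for such algorithms measures progress by the amount of output produced (Borodin and Cook, 1982). Here the output is a single graph, which is negligible next to the $n2^{n-1}$ local scores.

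In this article, we answer both questions for unrestricted parent sets and arbitrary real scores given by an oracle. Our results are as follows.

| Algorithms | Memory | Result |
|---|---|---|
| Adaptive, randomized | $2^{(1-\gamma)n}$ | at least $2^{(1+\gamma^2/200)n}$ evaluations (Theorem 16) |
| Adaptive, randomized | $2^{o(n)}$ | at least $3^{n-o(n)}$ evaluations (Theorem 20) |
| Pure DP | $2^{o(n)}$ | at least $\kappa^{n-o(n)}$ steps (Theorem 6) |
| Pure DP | polynomial | $\kappa^n n^{O(1)}$ steps suffice (Theorem 3) |

In the first two rows, the memory is charged for every bit that is stored and for every score on which a stored real number depends. The hard instances have exponentially many potential parent sets, and we do not bound the precision of their scores. The lower bounds therefore make no claim about bounded indegree or about any particular statistical score.

The bounds for adaptive algorithms stem from the following idea. We arrange for exponentially many networks to tie for the optimum, and then raise one local score very slightly. To notice the change, the algorithm must hold that score in memory together with other scores that cancel it. Those scores belong to parent sets that are hard to find. The algorithm thus has to carry out exponentially many searches, although it outputs none of their results. The main difficulty is that the scores creating the ties carry information about where to search. We suppress this information by a one-time pad when the memory is large, and by a hierarchy of numerical scales when it is small.

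Section 2 defines the problem and the two models. Section 3 gives the algorithm, and Section 4 the matching bound for pure DP. Section 5 develops the general approach for adaptive algorithms, which Sections 6 and 7 apply to large and small memory. Section 8 discusses the limits of the results.

The closest earlier work concerns permutation problems. The space–time product of about $3.93^n$ due to Koivisto and Parviainen (2010) was improved by Ameli et al. (2026) and by Dallant and Kozma (2026). Andoni et al. (2026) reached $3.1819^n$ and showed that this is essentially optimal for DP over set systems that cover the linear orders. The lower bounds in these papers concern that framework only. The traveling salesman problem is no longer good evidence of hardness, since Wu et al. (2026) solve it in subexponential time, given the counting algorithm behind the recent refutation of the exponential time hypothesis. Our general model descends from the comparison branching programs used for element distinctness (Borodin et al., 1987; Yao, 1994). We know of no earlier unconditional space–time lower bound for adaptive algorithms that find optimal networks. We credit individual techniques where we use them.

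## 2. Preliminaries

This section fixes the problem, the models of computation, and some conventions.

### 2.1 The Problem

Let $N$ be a set of nodes. An *entry* is a pair $(v,X)$ with $v\in N$ and $X\subseteq N\setminus\{v\}$. It has a real *score* $f_v(X)$. A directed acyclic graph (DAG) $A$ on $N$ uses the entries $(v,A_v)$, where $A_v$ is the parent set of $v$. The *optimal Bayesian network* (OBN) problem asks for a DAG that maximizes $\sum_v f_v(A_v)$. An algorithm obtains a score by *evaluating* its entry, which it may do repeatedly.

### 2.2 Models of Computation

**Definition 1 (pure program)** A *pure program* with $R$ registers is a fixed sequence of instructions. Each instruction writes into a register the score of a named entry, a real constant, or the sum or maximum of two previously written registers. The program solves OBN if its last instruction yields the optimal score on every input.

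The basic DP algorithm and the schemes of Parviainen and Koivisto are of this kind. The next model is far more permissive.

**Definition 2 (program with memory $S$)** A *program with memory $S$* has at most $2^S$ states. Each state $q$ *holds* a set $E_q$ of at most $S$ entries, and the initial state holds none. A state is either final and labeled with a DAG, or has a Borel function $\varphi_q$ that maps the scores of $E_q$ to the next state. These functions must be *tame*: for some finite $B$, whenever all arguments but one are fixed, the real line splits into at most $B$ intervals on which $\varphi_q$ is constant.

A move from $q$ to $q'$ costs $|E_{q'}\setminus E_q|$ evaluations. A *randomized* program is a finitely supported distribution over such programs. It solves OBN with $T$ evaluations if, on every input, it halts at cost at most $T$ and outputs an optimal DAG with probability at least $2/3$.

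The number $B$ may depend arbitrarily on the program. Hence every finite computation with $+,-,\times,\div$, real constants, and comparisons is tame, and it is free of charge.

The model covers algorithms whose stored numbers are functions of few scores, provided that the descriptions of these functions count as memory. For example, a DP table value is a sum of at most $|N|$ scores, which can be named in $O(|N|^2)$ bits. For algorithms that store such sums, $S$ exceeds the usual space measure by only a polynomial factor. A running sum of exponentially many scores, however, is charged for all of them. Some restriction on real registers is necessary, because a register of unbounded precision can store unboundedly many bits.

### 2.3 Conventions

Logarithms are binary. We write $H$ for both the binary entropy function and Shannon entropy. We use the bounds $2^{kH(i/k)}/(k+1)\le\binom ki\le 2^{kH(i/k)}$ and $H(x)\ge4x(1-x)$.

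A sum of independent indicators with mean at most $\mu$ reaches an integer $k$ with probability at most
$$\mu^k/k!\le(e\mu/k)^k. \tag{1}$$
The same bound holds for $t$ sequential trials if each succeeds with conditional probability at most $\mu/t$.

In the theorems, $n=|N|$. In the lower bound proofs, $n$ is the size of a set $U$ of *ordinary nodes* and is assumed to be sufficiently large. The instances have some further nodes, called *gates*, which we account for at the end of each proof. Intermediate sizes are obtained by adding nodes that stay isolated.

## 3. Unbalanced Divide and Conquer Scheme

The $8^n$ bound comes from repeatedly halving the node order, following Savitch (1970) and Gurevich and Shelah (1987). Late nodes have more possible parent sets than early ones, so it pays to make the later part smaller.

By concavity, $H(x)/x$ decreases and $H(x)/(1-x)$ increases on $(0,1)$. There are therefore unique $s\in(1/2,1)$ and $c$ with
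$$c=\frac{H(s)}{1-s}=1+\frac{H(s)}{s}. \tag{2}$$
Numerically, $s=0.6228\ldots$ and $c=2.5348\ldots$. Put $\kappa=2^c=5.795\ldots$.

**Theorem 3** *OBN with unrestricted parent sets can be solved in polynomial space with $\kappa^n n^{O(1)}$ operations and score evaluations. The optimal score is computed by a pure program.*

**Proof** For disjoint $Y,V\subseteq N$ with $V\neq\emptyset$, let $\mathrm{opt}(Y,V)$ be the best total score of the nodes of $V$ when they are placed in some order after $Y$, each choosing its parents among its predecessors. We want $\mathrm{opt}(\emptyset,N)$.

We compute $\mathrm{opt}(Y,\{v\})$ by trying all subsets of $Y$. For $|V|=k\ge2$, we put $i=\lfloor sk\rfloor$ and evaluate
$$\mathrm{opt}(Y,V)=\max_{V_0\subseteq V,\ |V_0|=i}\big\{\mathrm{opt}(Y,V_0)+\mathrm{opt}(Y\cup V_0,V\setminus V_0)\big\}$$
recursively. Each active call keeps only its best solution so far, so the space is polynomial.

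Up to a polynomial factor, the cost is $2^{|Y|}t(k)$, where $t(1)=1$ and
$$t(k)=\binom ki\big(t(i)+2^i\,t(k-i)\big).$$
By (2), $H(s)+sc=c=H(s)+s+(1-s)c$. Hence $u(k)=t(k)/\kappa^k$ is at most an absolute constant times $\max\{u(i),u(k-i)\}$. Both $i$ and $k-i$ are at most $2k/3$, so $u(n)=n^{O(1)}$. ■

## 4. Optimality among Pure Programs

We now show that every pure program with few registers implicitly contains a recursion of the above kind. The first two lemmas follow the standard analysis of monotone computations (Jerrum and Snir, 1982). Tiwari and Tompa (1994) proved a related bound of about $4^n$ for monotone formulas for the permanent.

A *derivation* of an instruction is the tree obtained by tracing back both operands of each sum and one operand of each maximum. Its leaves load scores or constants. The value of the instruction is the largest leaf sum over its derivations.

**Lemma 4** *In a pure program for OBN, every derivation of the last instruction loads exactly the entries of some DAG, once each. Every DAG arises in this way.*

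**Proof** Scale the scores by a factor tending to infinity, so that the constants become negligible. It follows that the multiplicity vectors of the derivations and the incidence vectors of the DAGs have the same maximum in every direction. Thus they have the same convex hull. The incidence vectors are 0–1 vectors, so they are the vertices of this hull and also its only integer points. ■

Fix one such derivation for each DAG $A$. An instruction *separates* nodes $x$ and $x'$ in $A$ if it occurs in this derivation with the entry of exactly one of them below it.

**Lemma 5** *For each instruction and each pair of nodes $x,x'$, there is a set $Z\subseteq N\setminus\{x,x'\}$ with the following property. Whenever the instruction separates $x$ and $x'$ in $A$, the set $Z$ contains all their common parents in $A$ and none of their common children.*

**Proof** Let $Z$ be the union of the sets of common parents over all such $A$. Suppose that $y$ is a common parent in $A$ and a common child in another such DAG $A'$.

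Exchanging the two subtrees at the instruction gives two more derivations. By Lemma 4, the subtrees load entries of the same node set $W$, and both hybrids are acyclic. One of $x,x'$, say $x$, lies on the opposite side of $W$ from $y$. The hybrid that takes the parents of $x$ from $A$ and those of $y$ from $A'$ contains both arcs $yx$ and $xy$, a contradiction. ■

**Theorem 6** *For every $\varepsilon\in(0,1)$ there is a $\sigma>0$ such that, for all large $n$, a pure program for OBN with at most $2^{\sigma n}$ registers has at least $(\kappa-\varepsilon)^n$ instructions.*

**Proof** Fix an integer $m>10$ and a small $\xi>0$, and put $r=\lceil8/\xi\rceil$. Consider a program with $R\le2^{\xi n/2}$ registers and $T$ instructions. We may assume $T\le2^{3n}$, and we number the instructions consecutively by $3n$-bit strings. We will show that, for a random DAG, one instruction number reveals nearly $cn$ bits about the DAG.

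*Naming separators.* Let $\tau_x$ be the number of the instruction that loads the entry of $x$ in the derivation of $A$. For distinct nodes $x,x'$, let $w$ be the longest common prefix of $\tau_x$ and $\tau_{x'}$. Call its length the *depth* of the pair.

The moment just before instruction $w10\cdots0$ falls between the two loads. Follow the derivation upward from the earlier load, and take the last instruction before that moment. It separates $x$ and $x'$, and its value is in a register at that moment. We call it the *separator* of the pair. It is determined by the depth, a register name, and any string that begins with $w$.

*The random DAG.* Order $U$ uniformly at random, and let $P(t)$ be the set of the first $t$ nodes. For $i=1,\ldots,m-1$, place $r$ gates at position $b_i=\lfloor in/m\rfloor$. The $(t+1)$th ordinary node has as parents $P(t)$ and all gates at positions at most $t$. A gate $g$ at $b_i$ has an independent, uniformly random parent set $X_g\subseteq P(b_i)$. Let $u_i$ be the $(b_i+1)$th ordinary node.

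Lemma 5 gives two facts. If an instruction separates the $(t+1)$th and $(t+2)$th ordinary nodes, its set satisfies $Z\cap U=P(t)$. For a gate $g$ at $b_i$, the set $Z_g$ of the separator of $g$ and $u_i$ satisfies $X_g\subseteq Z_g\cap U\subseteq P(b_i)$.

Call $g$ *tight* if $|P(b_i)\setminus Z_g|\le\xi n$. The $r$ sets $Z_g$ at $b_i$ are determined by $u_i$, $\tau_{u_i}$, $r$ depths, and $r$ registers. This gives at most $n2^{3n}(3nR)^r$ possibilities. Fix the order and a possibility in which no gate is tight. Then $X_g\subseteq Z_g$ holds for all $r$ gates with probability at most $2^{-\xi nr}$. By the union bound, with probability $1-o(1)$ there is a tight gate $g_i$ at every position. Assume this from now on.

*The descent.* Consider the sequence
$$u_1,g_1,u_1,\ u_2,g_2,u_2,\ \ldots,\ u_{m-1},g_{m-1},u_{m-1}.$$
Call a pair of consecutive terms a *gap*, and assign it a *cut* as follows. The two gaps next to $g_i$ have cut $b_i$. The separator of the gap $(u_i,u_{i+1})$ also separates the $(t+1)$th and $(t+2)$th ordinary nodes for some $b_i\le t<b_{i+1}$, and we take this $t$ as the cut. The cuts are nondecreasing along the sequence. For a gap with cut $t$, the set $P(t)$ is determined by the separator, two node names, and a set of at most $\xi n$ further nodes.

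Start with the whole sequence and the interval $[a,a']=[0,n]$. While $a'-a>10n/m$, choose a gap of least depth in the current sequence, and let $t$ be its cut.

- If $t-a\ge s(a'-a)$, keep the part to the left of the gap and set $a'=t$.
- Otherwise, keep the part to the right and set $a=t$.

The remaining gaps always have cuts in $[a,a']$, and they include all gaps with cuts in $(a,a')$. The interval always has length more than $3n/m$, so its interior contains some $b_i$. Thus the process is well defined. It ends within $3m$ steps, with a sequence that contains a gate $g$ at a position $b>a$.

At each step, all load numbers in the current sequence share a prefix whose length is the depth of the chosen gap. In particular, $\tau_g$ has this prefix. Also, $\tau_g$ identifies $g$ and $X_g$. Consider the record that consists of $g$, $X_g$, the chosen cuts $t$, and their sets $P(t)$. It has at most
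$$T\big(n^{O(1)}R\,2^{H(\xi)n}\big)^{3m} \tag{3}$$
possible values.

*Counting.* The random DAG agrees with a fixed record with probability at most $2^{-b}/\prod\binom{a'-a}{t-a}$, where the product runs over the steps.

Let $\Phi=a+c(a'-a)$, and write $t-a=x(a'-a)$. A step to the left lowers $\Phi$ by $c(1-x)(a'-a)$, where $x\ge s$. A step to the right lowers it by $(c-1)x(a'-a)$, where $x<s$. By (2) and the monotonicity noted before it, each decrease is at most $H(x)(a'-a)$.

Initially $\Phi=cn$, and finally $\Phi\le b+26n/m$. Each record therefore has probability at most $2^{-(c-26/m)n}(n+1)^{3m}$. Together with (3), this gives
$$\log T\ge\big(c-26/m-3m(\xi/2+H(\xi))\big)n-O(\log n).$$
Choose $m$ large and then $\xi$ small. The number of gates is a constant, so the theorem follows. ■

## 5. The Hidden Tie Approach

An adaptive program need not contain a derivation for each DAG, so we need another measure of progress. This section provides one, together with the family of instances used in Sections 6 and 7.

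### 5.1 Instances

Fix $b\le b'<n$ and linear orders $L_1,\ldots,L_M$ on $U$. We call $1,\ldots,M$ the *indices*. Let $P_j(t)$ be the set of the first $t$ nodes of $L_j$. We require that $P_1(t),\ldots,P_M(t)$ be distinct for each $t$ with $b\le t\le b'$.

There are at most $n$ gates. Each gate $g$ has a position $b_g\in\{b,b'\}$ and a number $m_g\le b/2$. Its *candidates* are the entries $(g,X)$ with $X\subseteq U$ and $|X|=b_g-m_g$. The *cell* $\mathcal C_{jg}$ of index $j$ consists of the candidates of $g$ with $X\subseteq P_j(b_g)$. It has $\binom{b_g}{m_g}$ members.

Suppose that $|P_j(b_g)\setminus P_{j'}(b_g)|\ge k$. A candidate in both cells must omit all of these nodes, so
$$|\mathcal C_{jg}\cap\mathcal C_{j'g}|\le(m_g/b_g)^k|\mathcal C_{jg}|\le2^{-k}|\mathcal C_{jg}|. \tag{4}$$

The scores are as follows.

- Each candidate has a score in $[-n,0]$.
- If $x$ is the $(t+1)$th node of $L_j$, the entry $(x,\,P_j(t)\cup\{g:b_g\le t\})$ has score $n^3t$. When $t=b$, we add a *bonus* $\beta_j\in[0,n]$ and call this the *bonus entry* of $j$.
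- Every other entry has score $-n^6$.

Let $\mathrm{val}(j)$ be $\beta_j$ plus the sum, over all gates $g$, of the best score in $\mathcal C_{jg}$.

**Lemma 7** *An optimal DAG uses exactly one bonus entry, and its index maximizes $\mathrm{val}$.*

**Proof** Inserting the gates into $L_j$ gives a DAG of score $n^3\binom n2+\mathrm{val}(j)$. So an optimal DAG avoids the score $-n^6$. Its score is then $n^3$ times the number of arcs within $U$, plus a term in $[-n^2,n^2]$. Hence it has all $\binom n2$ arcs and induces a linear order on $U$. Let $P(t)$ denote the prefixes of this order.

The entry of the $(t+1)$th node shows that $P(t)=P_j(t)$ and $P(t+1)=P_j(t+1)$ for some $j$. By distinctness, the same $j$ serves for all $b\le t\le b'$. Every ordinary node outside $P_j(b_g)$ is a child of $g$, so $g$ uses a candidate in $\mathcal C_{jg}$. The score is thus at most $n^3\binom n2+\mathrm{val}(j)$. ■

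### 5.2 Masks and Exposure

A *layer* consists of a set of gates and the following random data.

- A set $\omega$ of candidates of these gates is selected. Its members are called *needles*.
- Given $\omega$, the needles receive independent *losses*. The other candidates receive a fixed loss.
- Each cell has a *share* $z_{jg}$, computed from the losses of its own needles and possibly from independent randomness of its own. Given $\omega$, each share is bounded and has a bounded density.
- The *mask* $\theta_j$ is the sum of the shares of $j$ in the layer, possibly reduced modulo 1.

In the next definition, cells and needles are those of one layer.

**Definition 8 (exposure)** A set $K$ of indices is *stuck* with respect to a set $E$ of entries if each cell of each $j\in K$ contains a needle that belongs to $E$ or to a cell of another index in $K$. Let $J(E)$ be the set of indices whose bonus entries are in $E$. An index is *exposed* by $E$ if it lies in a stuck subset of $J(E)$. The other members of $J(E)$ are *masked*.

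A union of stuck sets is stuck, so the exposed indices form a stuck set. This set can only grow when $E$ grows. The next proof uses a peeling argument familiar from hashing with expanders (Siegel, 2004).

**Lemma 9** *Fix $\omega$ and $E$. Given the losses in $E$ and the masks of the exposed indices, the masks of the masked indices have a bounded joint density. If the shares are uniform on $[0,1)$ and the sums are reduced modulo 1, this conditional distribution is that of independent uniform variables.*

**Proof** Start with $K=J(E)$. If $K$ is larger than the exposed set, it is not stuck. Then some $j\in K$ has a cell with no needle in $E$ or in a cell of another member of $K$. This $j$ is masked, because an exposed index has no such cell in any superset of the exposed set.

The share of that cell is independent of the losses in $E$, the other masks in $K$, and the other shares of $j$, taken together. Given all of these, $\theta_j$ has a bounded density, and in the second case it is uniform. Remove $j$ from $K$, repeat, and multiply the conditional densities. ■

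A tame function is unlikely to notice a small change in a masked score.

**Lemma 10** *Let $\varphi$ be tame with bound $B$. Let $x$ have density at most $\rho$ on a cube of side $a$ in $\mathbb R^k$, and let $y$ be a fixed vector with $\|y\|_\infty\le\eta$. Then*
$$\Pr[\varphi(x)\ne\varphi(x+y)]\le kB\rho a^{k-1}\eta.$$

**Proof** Add the coordinates of $y$ one at a time. On any line in the direction being changed, the points at which this step alters $\varphi$ have total length at most $B\eta$. Integrate over the other coordinates, and sum over the $k$ steps. ■

Fixing, translating, or rescaling individual arguments preserves tameness with the same $B$.

### 5.3 Progress and Phases

We now show that a correct program must expose many indices. Infinitesimal perturbations of nearly degenerate inputs have been used before in lower bounds for linear decision trees (Erickson, 1999).

**Lemma 11** *Consider a random instance in which, for every $j$, we always have $\mathrm{val}(j)\le0$ and $\beta_j\le n-1$, and we have $\mathrm{val}(j)=0$ with probability at least $p$. Suppose that one layer enters the scores as follows, for a constant $\mu>0$: its candidates score $-\mu$ times their losses, and it contributes $\mu\theta_j$ to $\beta_j$. Suppose that everything else is independent of this layer.*

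*Then, for any randomized program solving OBN, the expected number of indices exposed in this layer by $E_q$ at some state $q$ of the run is at least $2pM/3-1$.*

**Proof** Choose $j^*$ uniformly and independently, and increase $\beta_{j^*}$ by $\zeta\in(0,1)$. With probability at least $p$, this makes $j^*$ the unique maximizer of $\mathrm{val}$. By Lemma 7, with probability at least $2p/3$ the output on the modified instance uses the bonus entry of $j^*$ and no other.

Fix a state $q$ of one of the deterministic programs. By Lemmas 9 and 10, the probability that $j^*$ is masked at $q$ and the modification changes the move from $q$ tends to zero with $\zeta$. There are finitely many states and programs. Thus, except with probability tending to zero, either the original run exposes $j^*$ or the two runs coincide.

The original run is independent of $j^*$. If it exposes $X$ indices, we obtain $2p/3\le(\mathbb EX+1)/M$ in the limit. ■

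To bound the rate of exposure, we divide the run into parts, as Borodin and Cook (1982) do. For $h\ge S$, the *$h$-phase* from a state $q$ is the longest initial part of the run started at $q$ that costs at most $2h$. It touches at most $3h$ entries. A move costs at most $S$, so any part of a run of cost $T$ is covered by at most $T/h+1$ such phases. A phase *exposes* the indices that are exposed at its states. On a given input, a deterministic program has at most $2^S$ different $h$-phases.

## 6. Large Memory

Fix $\gamma\in(0,1)$ and a memory bound $S=2^{(1-\gamma)n+o(n)}$. Put
$$\delta=\gamma/20,\qquad b=(1-\delta)n/2,\qquad b'=(1+\delta)n/2,\qquad W=\binom nb\ge2^{(1-\delta^2)n-o(n)}.$$
We round so that $b+b'=n$. The rounding affects only the $o(n)$ terms, and we suppress it.

### 6.1 Choosing the Orders

We first show that a random order is unlikely to pass through small families at both positions. The coordinatewise use of entropy is in the spirit of Andoni et al. (2026).

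**Lemma 12** *Let $\mathcal A$ and $\mathcal A'$ be families of $b$-subsets and $b'$-subsets of $U$, each with at most $x\le2^{(1-0.9\gamma)n}$ members. A uniformly random order has prefixes in both families with probability at most $(x/W)\,2^{-0.02\gamma^2n}$.*

**Proof** Let $\Pi$ be the set of pairs $(Y,Y')\in\mathcal A\times\mathcal A'$ with $Y\subseteq Y'$. We may assume that it is nonempty, and we draw a pair uniformly from it. Reveal the nodes one at a time. Let $p_1,p_2,p_3$ be the conditional probabilities that the next node lies in $Y$, in $Y'\setminus Y$, and outside $Y'$. Let $\mathbb E$ average over the node and the history, so that $\mathbb Ep_2=\delta$.

The chain rule gives $H(Y)\ge n\,\mathbb EH(p_1)\ge n\,\mathbb E[4p_1p_3]$. Hence $\mathbb E[4p_1p_3]\le1-0.9\gamma$. Using $aH(p/a)\le p\log(ea/p)$, the chain rule also gives
$$H(Y'\mid Y)\le n\,\mathbb E\Big[p_2\log\frac{e(p_2+p_3)}{p_2}\Big],\qquad H(Y\mid Y')\le n\,\mathbb E\Big[p_2\log\frac{e(p_1+p_2)}{p_2}\Big].$$
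Note that $(p_1+p_2)(p_2+p_3)=p_2+p_1p_3$. By the log-sum inequality and the concavity of the square root, the average of the two conditional entropies is at most
$$\delta n\log\frac{e\sqrt{\delta+\mathbb E[p_1p_3]}}{\delta}\le\delta n\log\frac{e\sqrt{1-0.7\gamma}}{2\delta}.$$
Since $H(Y)$ and $H(Y')$ are at most $\log x$, it follows that $|\Pi|\le x\big(e\sqrt{1-0.7\gamma}/(2\delta)\big)^{\delta n}$.

The number of all nested pairs is
$$W\binom{b'}{\delta n}\ge \frac{Wb^{\delta n}}{(\delta n)!}=W\Big(\frac{e(1-\delta)}{2\delta}\Big)^{\delta n}2^{-o(n)}.$$
Since $(1-0.7\gamma)/(1-\delta)^2\le1-0.6\gamma$, the ratio is at most $(x/W)e^{-0.015\gamma^2n+o(n)}$. Finally, $0.015\log e>0.02$. ■

Let $m\le n/2$ be the largest integer with $\Delta:=\binom nm\le2^{0.009\gamma^2n}$, and put $d=\binom bm$. Since $H(0.001)>0.009$, we have $m\le n/1000$, and hence $\Delta\ge1000^m$. Therefore
$$d\ge0.47^m\Delta\ge\Delta^{0.89}\ge2^{0.008\gamma^2n}. \tag{5}$$
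Call two sets $Y,Y'$ of equal size *near* if $|Y\setminus Y'|\le m$. At most $\Delta^2$ sets are near a given set. Put $C=\lceil2000/\gamma^2\rceil$ and $D=8C$.

**Lemma 13** *There are $M=W2^{-o(n)}$ orders that satisfy the distinctness requirement of Section 5.1 and have the following properties.*

*(i) $|P_j(t)\setminus P_{j'}(t)|\ge\sqrt n$ for $j\ne j'$ and $t\in\{b,b'\}$.*

*(ii) Let $x\le6Sd$, and choose at most $x$ sets of each of the sizes $b$ and $b'$. Then at most $Cx$ indices $j$ have both $P_j(b)$ and $P_j(b')$ near chosen sets.*

**Proof** Put $M=\lfloor W2^{-n^{2/3}}\rfloor$, and draw $2M$ independent uniform orders.

For (ii), we may assume $x\ge1$. We have $x\Delta^2\le6S\Delta^3\le2^{(1-0.9\gamma)n}$, so Lemma 12 applies to the neighborhoods of the chosen sets. The expected number of such indices is at most $x2^{-0.002\gamma^2n}$. By (1), the number reaches $Cx$ with probability at most $2^{-4nx}$. There are at most $2^{2nx}$ choices of sets. Summing over $x$ shows that (ii) holds with probability $1-o(1)$.

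A given pair of orders violates distinctness or (i) with probability at most $n^{O(\sqrt n)}/W$. So the expected number of violating pairs is $o(M)$. With probability $1-o(1)$, deleting one order from each such pair leaves at least $M$ orders. ■

### 6.2 Choosing the Scores

We use one layer. It has $r=\lceil5D\sqrt n\rceil$ gates at each of the two positions, all with $m_g=m$. Make each candidate of $g$ a needle independently with probability $1/\binom{b_g}{m}\le1/d$. Then condition on the following event:

(a) every cell has at most $n$ needles, and

(b) for any two distinct indices, fewer than $5\sqrt n$ needles lie in cells of both.

By (1), condition (a) fails with probability at most $2rM/n!$. By (1) and (4), condition (b) fails with probability at most $M^2(2r2^{-\sqrt n})^{5\sqrt n}$. The total is below $2^{-n}$. Both conditions are preserved when a needle is removed.

Needles have losses uniform on $[0,n)$, and the other candidates have loss $n$. The score of a candidate is minus its loss. Let $\ell_{jg}$ be the least loss in $\mathcal C_{jg}$. Given $\omega$, it has on $[0,1)$ a density $\rho$ that is at most 1, by (a).

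If $\ell_{jg}<1$, set $z_{jg}=\ell_{jg}$. Otherwise, draw $z_{jg}$ from $[0,1)$ with density proportional to $1-\rho$. Then $z_{jg}\le\ell_{jg}$, and $z_{jg}$ is uniform on $[0,1)$ for every $\omega$. Put
$$\beta_j=\theta_j=\Big(\sum_gz_{jg}\Big)\bmod1.$$
We have $\mathrm{val}(j)=\theta_j-\sum_g\ell_{jg}\le0$. Equality holds if every $\ell_{jg}$ is below $1/(2r)$. This event has probability at least
$$p=(4rn)^{-2r}-2^{-n}=2^{-o(n)}. \tag{6}$$

### 6.3 Bounding the Exposure

Exposure depends on the hidden needles. We bound it through a notion that depends only on what has been observed.

Let $F$ be a set of candidates. Call a set $K$ of indices *crowded* with respect to $F$ if each $j\in K$ satisfies at least one of the following at each of the two positions:

- a cell of $j$ at this position contains a member of $F$;
- the prefix of $j$ at this position is near the prefixes of at least $D$ other members of $K$.

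A union of crowded sets is crowded.

**Lemma 14** *If $K$ is crowded with respect to $F$ and $|K|,|F|\le3Sd$, then $|K|\le4C|F|$.*

**Proof** Form $K_0$ by keeping each member of $K$ independently with probability $1/(4C)$. Choose the two prefixes of each member of $K_0$. For each $(g,X)\in F$, also choose a superset of $X$ of size $b_g$.

Each $j\in K$ is near chosen sets at both positions with probability at least $1-2e^{-2}>1/2$. By Lemma 13(ii), at most $C(|K_0|+|F|)$ indices have this property. Taking expectations gives $|K|/2\le|K|/4+C|F|$. ■

**Lemma 15** *For any deterministic program with memory $S$, with probability at least $1-2^{-n}$ every $Sd$-phase exposes at most $80CS$ indices.*

**Proof** Fix the starting state. An observer follows the phase, handling the entries it touches one at a time. The observer maintains a set $E$ of seen entries and a set $F$ of *hits*, both initially empty. When the phase touches an entry outside $E$, the observer adds it to $E$, and also to $F$ if it is a needle. The observer then computes the largest crowded subset $K$ of $J(E)$ and adds all candidates in the cells of $K$ to $E$. The set $K$ only grows, so every needle in $E$ is a hit or lies in a cell of $K$.

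*Every index exposed by $E$ lies in $K$.* Let $K'\subseteq J(E)$ be stuck. Take $j\in K'\setminus K$ and a position at which no cell of $j$ contains a hit. Each of the $r$ cells of $j$ at that position has a needle in common with another member of $K\cup K'$. By (b), at least $r/(5\sqrt n)\ge D$ different members are involved, and their prefixes are near that of $j$. Thus $K\cup K'$ is crowded, and so $K'\subseteq K$.

*Hits are rare.* Fix a possible history, consisting of the sequence of entries seen so far, the information on which of them are needles, and the next unseen entry to be touched. The history determines $E$ and $K$. Whether it occurs is determined by the scores of $E$.

These scores have the same joint distribution for every $\omega$ that satisfies (a) and (b) and agrees with the history on $E$. Indeed, the distribution of the losses in $E$ and the masks of $K$ depends only on $\omega\cap E$, since $E$ contains all cells of $K$. By the previous claim and Lemma 9, the masks of $J(E)\setminus K$ are uniform and independent, both of each other and of those data.

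Consequently, conditioning on the history affects the distribution of $\omega$ only by fixing $\omega\cap E$. Because (a) and (b) are preserved under the removal of a needle, the next entry is a needle with conditional probability at most $1/d$.

The phase touches at most $3Sd$ entries. By (1),
$$\Pr[\,|F|\ge20S\,]\le(3e/20)^{20S}\le2^{-20S}.$$
Otherwise $|K|\le80CS$ by Lemma 14. Every state $q$ of the phase has $E_q$ contained in the final $E$, so all indices exposed by the phase lie in the final $K$. A union bound over the $2^S$ starting states completes the proof. ■

**Theorem 16 (main)** *Fix $\gamma\in(0,1)$. For all large $n$, every randomized program with memory at most $2^{(1-\gamma)n}$ that solves OBN on arbitrary real scores needs at least $2^{(1+\gamma^2/200)n}$ evaluations.*

**Proof** The instances above have $n+O(\sqrt n)$ nodes, so the gates affect only $o(n)$ terms in the exponents. If the program makes at most $T$ evaluations, Lemmas 11 and 15 give
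$$\Big(\frac T{Sd}+1\Big)80CS+2^{-n}M\ge\frac{2pM}3-1.$$
By (6), $pM\ge2^{(1-0.0025\gamma^2)n-o(n)}$, which exceeds $S$ by an exponential factor. Hence $T=\Omega(pMd)$. By (5), $T\ge2^{(1+0.0055\gamma^2)n-o(n)}$. ■

## 7. Small Memory

To reach $3^n$, we want almost all sets of size $2n/3$ as prefixes, with candidates of size $n/3$. The cells then overlap heavily, and a program that could read the masks freely might locate the needles from correlations among them.

We therefore use several layers, with growing cells and shrinking scales. Reading a mask of one layer requires exposing its index in the preceding layer. This limits the number of masks that can be read during one search.

### 7.1 Choosing the Layers

Fix $\alpha\in(0,1/10)$, and put
$$\sigma=\alpha^3/250,\qquad S=\lfloor2^{\sigma n}\rfloor,\qquad\lambda=2^{-\alpha n},\qquad Q=2^{\alpha n/3},\qquad C=12/\alpha.$$
Let $b=b'=\lfloor2n/3\rfloor$. A greedy choice gives $M\ge\binom nb2^{-H(2\alpha)n}$ orders with $|P_j(b)\setminus P_{j'}(b)|\ge\alpha n$ for $j\ne j'$. By (4), two cells of a gate overlap in at most a fraction $\lambda$ of their members.

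Choose $0=m_0<m_1<\cdots<m_\Lambda=\lfloor b/2\rfloor$, taking each $m_i$ as large as possible subject to
$$d_i:=\binom b{m_i}\le2^{\alpha n/4}d_{i-1}.$$
Each ratio $d_i/d_{i-1}$, except possibly the last, is at least $2^{\alpha n/4}/n$. So $\Lambda\le4/\alpha$. Layer $i$ has $r=\lceil5C\sigma n\rceil$ gates, all with $m_g=m_i$. The total number of gates is at most $\alpha n$.

Make each candidate of layer $i$ a needle independently with probability $n^2/d_i$. Condition each layer on the following event:

(c) every cell has between $1$ and $2n^2$ needles, and

(d) for every set of $k\le Q$ indices, at most $Ck$ needles lie in cells of two or more of them.

By the Chernoff bound, (c) fails with probability $2^{-\Omega(n^2)}$. For a given set in (d), the expected number of such needles is at most $rk^2\lambda n^2\le2^{-\alpha n/4}$. By (1), this set violates (d) with probability at most $2^{-3nk}$. There are at most $2^{nk}$ sets of size $k$. So the event has probability $1-o(1)$. The layers remain independent after the conditioning.

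Needles have losses uniform on $[0,1)$, and the other candidates have loss 1. The share of a cell is its least loss, which has a bounded density by (c). The mask $\theta_j^{(i)}$ is the ordinary sum of the shares of $j$ in layer $i$.

Let $\eta\in(0,1)$ be a parameter, to be chosen after the program is fixed. A candidate of layer $i$ scores $-\eta^i$ times its loss, and
$$\beta_j=\sum_{i=1}^\Lambda\eta^i\theta_j^{(i)}.$$
Thus $\mathrm{val}(j)=0$ for every $j$.

### 7.2 Two Properties of a Layer

The first lemma says that exposing many indices takes many needles.

**Lemma 17** *Let $F$ be a set of needles of a layer. If $K$ is stuck with respect to $F$ and $|K|\le S^2$, then $|K|\le|F|$.*

**Proof** The *degree* of a needle is the number of members of $K$ whose cells contain it. Let $\psi(K)$ be the sum of the degree minus one over the needles of positive degree.

Split $K$ into two parts $K_1,K_2$ of nearly equal size. Since $S^2\le Q$, condition (d) gives $\psi(K)\le\psi(K_1)+\psi(K_2)+C|K|$. By induction, for nonempty $K$,
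$$\psi(K)\le C|K|\lceil\log|K|\rceil\le C|K|(2\sigma n+1).$$
Each of the $r|K|$ cells of $K$ contains a needle of degree at least two, or a needle of degree one that belongs to $F$. Hence $r|K|\le2\psi(K)+|F|$. The claim follows because $r-2C(2\sigma n+1)\ge1$. ■

The second lemma says that a limited number of masks is of little help in finding needles.

**Lemma 18** *Suppose that a procedure adaptively reads at most $3Sd_i$ losses and at most $Q$ masks of layer $i$. Then it reads the losses of more than $n^3S$ needles with probability at most $2^{-3S}$.*

**Proof** Write $d=d_i$. We first work without the conditioning on (c) and (d), so that the losses are independent and identically distributed.

An observer answers the queries by *opening* candidates, which reveals their losses. The observer also keeps disjoint *blocks* of unopened candidates and knows the multiset of losses in each block. An opened candidate leaves its block. The rules are as follows.

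- To answer a loss query, open the candidate.
- To answer a new mask query $j$, first open all candidates that the cells of $j$ have in common with cells of previously queried indices. Then make the unopened part of each cell of $j$ a new block, and learn its multiset. This determines the mask.
- Whenever a block has fewer than $d/2$ members, *flush* it by opening all of them.
- If a block has more than $2n^2$ needles, stop. In this case (c) fails.

Given everything the observer knows, the losses within each block are uniformly permuted, and the unopened candidates outside the blocks retain their prior distribution. So each opening outside a flush finds a needle with conditional probability at most $4n^2/d$. There are at most $3Sd+rQ^2\lambda d\le4Sd$ such openings. By (1), they find $100n^2S$ needles with probability at most $2^{-100n^2S}$.

When a block is flushed, more than $d/2$ members of its cell have already been opened. At most $Q\lambda d\le d/4$ of these lie in cells of other indices queried at any time. The rest were read by the procedure and belong to no other queried cell. Hence there are at most $12S$ flushes, and they open at most $24n^2S$ needles.

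We have $124n^2S\le n^3S$. Conditioning on (c) and (d) excludes stopping and at most doubles the failure probability. ■

### 7.3 Induction over the Layers

**Lemma 19** *Fix a deterministic program with memory $S$, and let $\eta$ be sufficiently small. For $1\le i\le\Lambda$, with probability at least $1-i2^{-n}$ every $Sd_i$-phase exposes at most $n^3S$ indices in layer $i$.*

**Proof** Say that every index whose bonus entry is held is exposed in layer 0. Since $d_0=1$, the claim then holds for $i=0$. Assume it for $i-1$.

Define the *surrogate move* from a state $q$ as follows. For each $j$ that is masked at $q$ in layer $i-1$, replace $\beta_j$ by $\sum_{1\le k<i}\eta^k\theta_j^{(k)}$, and then apply $\varphi_q$. For $i=1$, nothing is replaced.

For $i>1$, condition on all layers other than $i-1$. Within layer $i-1$, condition on the needle set, on the losses in $E_q$, and on the masks of the indices exposed at $q$. By Lemma 9, the remaining masks held at $q$ have a joint density bounded independently of $\eta$. The replacement has the same effect as shifting each of these masks by a fixed amount of at most $n\eta$. By Lemma 10, it changes the move with probability $O(\eta)$, where the constant depends on $n$ and the program but not on $\eta$. For small $\eta$, the surrogate and true moves therefore agree at all states, except with probability $2^{-n-1}$.

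Now fix all layers other than $i$, and fix a starting state. The $Sd_i$-phase of surrogate moves can be carried out by a procedure that reads at most $3Sd_i$ losses of layer $i$. It reads $\theta_j^{(i)}$ only when $j$ is exposed in layer $i-1$. Stop this procedure if it is about to read more than $Q$ distinct masks. By Lemma 18 and a union bound over the starting states, none of these procedures reads more than $n^3S$ needles, except with probability $2^{-2S}\le2^{-n-1}$.

Suppose that these two events and the event for $i-1$ all occur. An $Sd_i$-phase is covered by at most $3\cdot2^{\alpha n/4}$ phases with parameter $Sd_{i-1}$. In layer $i-1$ it therefore exposes at most
$$3\cdot2^{\alpha n/4}n^3S\le Q$$
indices. So the procedure is never stopped, and it reproduces the true phase. The set $F$ of needles of layer $i$ touched by this phase thus has $|F|\le n^3S$.

The indices exposed in layer $i$ at any one state of the phase form a set of size at most $S$ that is stuck with respect to $F$. Take the union of these sets, one state at a time. If its size ever exceeded $n^3S$, then at the first such state it would be a stuck set with more than $|F|$ members and at most $n^3S+S\le S^2$ members. This contradicts Lemma 17. ■

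**Theorem 20** *For every $\varepsilon\in(0,1)$ there is a $\sigma_0>0$ such that, for all large $n$, every randomized program with memory at most $2^{\sigma_0n}$ that solves OBN on arbitrary real scores needs at least $(3-\varepsilon)^n$ evaluations.*

**Proof** Choose $\eta$ small enough for all of the finitely many deterministic programs. Apply Lemma 11 to layer $\Lambda$, with $p=1$. Together with Lemma 19, it gives
$$\Big(\frac T{Sd_\Lambda}+1\Big)n^3S+\Lambda2^{-n}M\ge\frac{2M}3-1.$$
Since $M$ exceeds $S$ by an exponential factor,
$$T\ge\frac{Md_\Lambda}{2n^3}\ge\frac{2^{-H(2\alpha)n}}{2n^3}\binom nb\binom b{\lfloor b/2\rfloor}=3^n\,2^{-H(2\alpha)n}\,n^{-O(1)}.$$
The instances have at most $(1+\alpha)n$ nodes. Take $\alpha$ sufficiently small, and put $\sigma_0=\sigma/2$. ■

## 8. Discussion

For unrestricted parent sets and arbitrary real scores, the memory consumption of the basic DP algorithm is inherent in the model of Definition 2. By Theorem 16, an algorithm with $2^{n+o(n)}$ evaluations needs memory $2^{n-o(n)}$, however it prunes or orders its search. At the other extreme, Theorems 3 and 6 determine the optimal base for pure DP in polynomial space. For adaptive algorithms we have not determined that base. We have only shown that it lies between $3$ and $5.796$.

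The lower bounds for adaptive algorithms rely on two features of the setting. The first is that the scores do not fit in memory. If they do, each needs to be evaluated only once, and counting evaluations says nothing more. Our results thus leave aside the version of Parviainen and Koivisto's first question in which there are few potential parent sets.

The second feature is precision, since the perturbations are chosen after the program is fixed. If the scores have polynomially many bits, a program can copy them into its states and becomes a general Boolean branching program. A bound like Theorem 20 would then be a polynomial space–time tradeoff, in terms of the input length, for a problem with short output. The bounds of that kind known to us are only slightly superlinear (Beame et al., 2003).

A natural next question is whether adaptivity can bring the polynomial-space running time down to $4^n$, the bound that Parviainen and Koivisto obtain for polynomially many parent sets. Theorem 6 shows that no pure program can do so.
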